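# COVERING AREA $k$ OF A SCREEN IN TIME SUBEXPONENTIAL IN $k$ THROUGH KERNELIZATION AND DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screen layout places rectangular media items, without overlap, at centers taken from a grid. González et al. proved that deciding whether a layout can cover area $k$ is $\mathcal{NP}$-hard, and gave a kernel with $k^3$ items. We determine, up to lower-order factors and under the assumptions below, how both the running time and the kernel size depend on $k$. For every rational grid, the problem is solved in time $2^{O(\sqrt{k}\log k)}|I|^{O(1)}$, where $|I|$ is the input length. The exponent drops to $O(\sqrt{k\log k})$ when the grid spacings have bounded denominators. With items given by shape and multiplicity, there is a kernel of $O(k\log k)$ bits, representing $O(k\log^2k)$ items. In the other direction, 3-SAT with $m$ clauses reduces to the problem with $k=O(m^2\log^2m)$. Hence, for $0<\varepsilon<1/2$, an exponent $O(k^{1/2-\varepsilon})$ would solve 3-SAT in time $2^{O(m^{1-\varepsilon})}$. Besides, no kernel has $O(k^{1-\varepsilon})$ bits unless $\mathcal{NP}\subseteq\mathrm{co}\mathcal{NP}/\mathrm{poly}$.

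**Mathematics Subject Classification.** 68Q27, 90C27.

*Keywords.* Screen layout planning, rectangle packing, kernelization, subexponential algorithms.

## 1. INTRODUCTION

A multimedia application shows videos, images and texts side by side, and any part of the screen left empty is wasted. González et al. [13] modeled the choice and positioning of these items as the *Application Screen Layout Optimization Problem* (ASLOP). We study its decision version.

**APPLICATION SCREEN LAYOUT OPTIMIZATION PROBLEM**

- **Input:** A screen $R=[0,W]\times[0,H]$ and a multiset $M$ of rectangular items, all with positive integer sides; a grid $C=\{(x_0+id_x,\,y_0+jd_y):0\le i\le p_x,\ 0\le j\le p_y\}\subseteq R$ with rational offsets and positive rational spacings; an integer $k\ge2$.
- **Goal:** Decide whether some items of total area at least $k$ can be centered at points of $C$, inside $R$, with pairwise disjoint interiors.

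Items are not rotated, and they may touch. A *shape* is a pair $w\times h$. A *placement* is a shape together with a center at which it lies inside $R$. A *layout* is a set of placements with disjoint interiors that respects the multiplicities in $M$. The grid is encoded by its six parameters, and the items by shapes and multiplicities. Our lower bounds also hold when all items and grid points are listed.

The *half-integer grid* consists of all points of $R$ with coordinates in $\frac12\mathbb Z$. Rounding down the lower-left corner of every item turns any packing into one with integer corners. Thus, on this grid, ASLOP is TWO-DIMENSIONAL KNAPSACK with profit equal to area.

Theorems 2.1 and 2.2 of [13] show that ASLOP is $\mathcal{NP}$-hard, by a reduction from SUBSET SUM, and that it has a kernel with at most $k^3$ items. When the grid has $k^{O(1)}$ points, exhaustive search on that kernel takes time $2^{O(k\log k)}$. We strengthen both theorems, as summarized below. Running times omit a factor polynomial in $|I|$.

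| | From [13] | This paper | Limit proved here |
|---|---|---|---|
| Time | $2^{O(k\log k)}$, by exhaustive search | $2^{O(\sqrt k\log k)}$; $2^{O(\sqrt{k\log k})}$ for spacings with bounded denominators | No $2^{O(k^{1/2-\varepsilon})}$, unless 3-SAT with $m$ clauses is solvable in time $2^{O(m^{1-\varepsilon})}$ |
| Kernel | $k^3$ items | $O(k\log^2k)$ items, $O(k\log k)$ bits | No $O(k^{1-\varepsilon})$ bits, unless $\mathcal{NP}\subseteq\mathrm{co}\mathcal{NP}/\mathrm{poly}$ |

The grids built in Section 3 of [13] have half-integer spacings, so the faster bound applies to them.

Section 1.1 reviews earlier work. Section 2 contains the reduction from 3-SAT, the kernel and the kernel lower bound. Section 3 develops the exact algorithm, and Section 4 lists consequences and open questions.

### 1.1. Motivation and related works

The covered area is a natural parameter because the number of items is not enough. Grandoni, Kratsch and Wiese [14] proved that geometric knapsack is W[1]-hard with respect to the number of packed items. Strong $\mathcal{NP}$-hardness of rectangle packing is also known (see [9]), and it passes to ASLOP through the half-integer grid. What is new in our reduction is the almost quadratic area.

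The closest study in terms of area is by Bodlaender and van der Zanden [5]. They pack arbitrary polyominoes of total area $N$ in time $2^{O(N/\log N)}$. Their matching hardness construction uses nonrectangular pieces. Jansen, Land and Land [17] give reductions that control the number of items, and Bringmann, Dürr and Węgrzycki [6] treat bin packing with few bins. Dhar et al. [10, Appendix A] reduce 3-DIMENSIONAL MATCHING to 3-PARTITION with linearly many numbers of polynomial magnitude. To reach the exponent $1/2$ we need numbers of almost linear magnitude.

Such reductions are usually stated as lower bounds under the Exponential Time Hypothesis. A refutation of its counting version, which would refute the hypothesis itself, has recently been announced [1]. We therefore do not assume it. Our consequence concerns time $2^{O(m^{1-\varepsilon})}$ for 3-SAT, which to our knowledge has not been achieved.

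Several of our tools are borrowed. The first reduction uses the exact satisfiability problem of Schaefer [19] and the networks of Beneš [3], which have served in other hardness proofs, such as [7]. The kernel refines the rules of [13] and replaces numbers by smaller ones with the same sign pattern, in the spirit of Frank and Tardos [11]. Its lower bound uses Behrend's sets [2], following an idea of Dell and van Melkebeek [8]. The algorithm combines the shifting technique of Hochbaum and Maass [16], the staircases used by Martello, Pisinger and Vigo [18], and a record of the pieces already used, as in [5].

## 2. COMPUTATIONAL COMPLEXITY

We begin with hardness. The construction stores a formula with $m$ clauses in a screen whose sides are only slightly longer than $m$.

**Theorem 2.1.** *A 3-CNF formula with $m\ge2$ clauses can be transformed in polynomial time into an equivalent instance of ASLOP on the half-integer grid in which $W,H=O(m\log m)$, all items have height at most $4$, and both $k$ and the total area of the items equal $WH$.*

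*Consequently, if ASLOP is solvable in time $2^{O(k^{1/2-\varepsilon})}|I|^{O(1)}$ for some $0<\varepsilon<1/2$, then 3-SAT is solvable in time $2^{O(m^{1-\varepsilon})}$.*

*Proof.* The consequence follows from $(m\log m)^{1-2\varepsilon}=O(m^{1-\varepsilon})$. The reduction has four steps.

**Step 1: exact constraints.** An *exact constraint* is a set of literals of which exactly one must be true. Repeating literals if necessary, write each clause as $l_1\vee l_2\vee l_3$. Replace it by
$$\{\neg l_1,y_1,y_2\},\qquad\{l_2,y_2,y_3\},\qquad\{\neg l_3,y_3,y_4\},$$
with fresh variables $y_1,\dots,y_4$. These constraints can be satisfied exactly when the clause is true.

For an original variable with $r$ occurrences, introduce variables $x_1,\bar x_1,\dots,x_r,\bar x_r$ and the constraints $\{x_i,\bar x_i\}$ for $i\le r$ and $\{\bar x_i,x_{i+1}\}$ for $i<r$. Use $x_i$ or $\bar x_i$ at the $i$-th occurrence, according to its sign.

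We obtain $\nu=O(m)$ variables and $\mu=O(m)$ constraints, without negations. Each constraint $e$ has two or three variables, and each variable $x$ lies in $r_x\in\{1,2,3\}$ constraints. A *solution* is a set $T$ of variables meeting every constraint exactly once. Let $\sigma$ be the number of *incidences* $o=(x,e)$ with $x\in e$.

Number the variables and the constraints from $0$, and let $n$ be the least power of two that is at least $3\max\{\nu,\mu\}$. Give the incidences of $x$ distinct *sources* in $\{3x,3x+1,3x+2\}$. Give those of $e$ distinct *targets* in $\{3e,3e+1,3e+2\}$.

By Beneš's theorem [3], every permutation of $\{0,\dots,n-1\}$ is a product of $t\le2\log_2n$ permutations, each of which changes at most one fixed binary digit. This product can be found in polynomial time. We thus get positive integers $\eta_1,\dots,\eta_t\le n/2$ and injections $\pi_0,\dots,\pi_t$ from the incidences to $\{0,\dots,n-1\}$. Here $\pi_0$ gives the sources, $\pi_t$ gives the targets, and
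$$\pi_j(o)-\pi_{j-1}(o)=\delta_j(o)\,\eta_j,\qquad\delta_j(o)\in\{-1,0,1\}.$$

**Step 2: a layered graph.** Put $Q=10n$ and $\ell=2t+5$. We build a graph $G$ in which each vertex $v$ has a level $\lambda(v)$, a position $u(v)$ and a height $h(v)$. In the table, $z\in\{0,1\}$ is called the *side*.

| Vertex | Level | Position | Height |
|---|---|---|---|
| $a_x$ | $0$ | $3x$ | $1$ |
| $b_x$ | $1$ | $3x$ | $2$ |
| $c_x$ | $2$ | $3x$ | $r_x+1$ |
| $x^z$ | $3$ | $3x+zQ$ | $r_x$ |
| on wire $(o,z)$, for $0\le j\le t$ | $4+2j$ | $\pi_j(o)+zQ$ | $1$ |
| on wire $(o,z)$, for $1\le j\le t$ | $3+2j$ | $\pi_{j-1}(o)+2n\delta_j(o)+zQ$ | $1$ |
| $e^0$ | $\ell$ | $3e$ | $1$ |
| $e^1$ | $\ell$ | $3e+Q$ | $\lvert e\rvert-1$ |

The graph has the edges $a_xb_x$, $b_xc_x$, $c_xx^0$ and $c_xx^1$. For each $o=(x,e)$ and each $z$, it also has the *wire* $(o,z)$. This is the path from $x^z$ to $e^z$ through the listed vertices in order of level, and it has $2t+2$ edges.

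An edge from $v$ at level $j$ to $v'$ at level $j+1$ has *type* $(j,\,u(v')-u(v))$.

*Claim A. If $\lambda(v)=j$, $\lambda(v')=j+1$ and $(j,\,u(v')-u(v))$ is the type of some edge, then $v$ and $v'$ are adjacent.*

This is immediate for $j\le2$. For $j\ge3$, the positions on side $0$ lie in $[-2n,3n)$ and those on side $1$ lie in $[8n,13n)$. The differences along edges have absolute value at most $2n$, so $v$ and $v'$ are on the same side. We may assume that it is side $0$. There are three cases.

- For $j=3$ the difference lies in $\{0,1,2\}$, and for $j=\ell-1$ it lies in $\{0,-1,-2\}$. The claim follows from the choice of sources and targets.
- For $j=2+2i$ with $1\le i\le t$, let $v$ and $v'$ lie on the wires of $o$ and $o'$. The difference is a multiple of $2n$. Hence $\pi_{i-1}(o)=\pi_{i-1}(o')$, and $o=o'$.
- For $j=3+2i$ with $1\le i\le t$, the difference is $\delta(\eta_i-2n)$ for some $\delta\in\{-1,0,1\}$. With $o,o'$ as before,
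$$\pi_i(o')-\pi_{i-1}(o)-\delta\eta_i=2n(\delta_i(o)-\delta).$$
The left side has absolute value less than $2n$, so both sides vanish. Hence $\pi_i(o')=\pi_i(o)$, and $o=o'$.

This proves Claim A.

**Step 3: schedules.** A *schedule* is a sequence of edges of $G$, with repetitions allowed, in which every vertex $v$ belongs to exactly $h(v)$ terms and these terms are consecutive.

Let $F$ be the multiset consisting of:

- $\nu$ copies of $(0,0)$ and $\nu$ copies of $(1,0)$;
- $\mu$ copies of $(2,0)$ and $\sigma-\mu$ copies of $(2,Q)$;
- for each incidence $o$, the types of all edges of the wire $(o,0)$.

*Claim B. If a solution exists, then there is a schedule whose multiset of types is $F$. If any schedule exists, then there is a solution.*

Given a solution $T$, put $z_x=0$ for $x\in T$ and $z_x=1$ otherwise. Number the edges of each wire from its variable end. Select the even-numbered edges of the wires starting at $x^{z_x}$ and the odd-numbered edges of those starting at $x^{1-z_x}$. Every inner vertex of a wire is covered once. The vertex $e^0$ is covered $|e\cap T|=1$ time, and $e^1$ is covered $|e|-1$ times.

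For each $x$ in turn, list $a_xb_x$, then $b_xc_x$, then $r_x$ copies of $c_xx^{z_x}$, and then the $r_x$ selected edges at $x^{1-z_x}$. Next list the selected edges at level $\ell$, grouped by their endpoint on that level. Finish with the other selected edges in any order. This is a schedule.

The wires $(o,0)$ and $(o,1)$ have the same sequence of types, and each edge number is selected on exactly one of them. The type $(2,0)$ occurs $\sum_{x\in T}r_x=\mu$ times, so $(2,Q)$ occurs $\sigma-\mu$ times. Thus the types form $F$.

Conversely, consider a schedule. The heights of $a_x$ and $b_x$ force one occurrence each of $a_xb_x$ and $b_xc_x$. So $c_xx^0$ occurs $\alpha_x$ times and $c_xx^1$ occurs $r_x-\alpha_x$ times, for some $\alpha_x$.

Suppose that $0<\alpha_x<r_x$. The terms containing $b_x$, $x^0$ and $x^1$ form three disjoint intervals. Each of them meets the interval of $c_x$ without being contained in it, and therefore contains its first or its last term. This is impossible for three disjoint intervals. Hence $\alpha_x\in\{0,r_x\}$.

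Let $T=\{x:\alpha_x=r_x\}$. A wire edge occurs at most once. The first edges of the wires at $x^0$ are therefore all unused if $x\in T$, and all used otherwise. Used and unused edges alternate along a wire, so the last edge of the wire $((x,e),0)$ is used exactly when $x\in T$. Since $h(e^0)=1$, the set $T$ is a solution. This proves Claim B.

**Step 4: the items.** Let $N_j$ count the members of $F$ with first entry $j$, and put $N_{-1}=N_\ell=0$. Then $N_0=N_1=\nu$ and $N_j=\sigma$ for $2\le j<\ell$. From the table,
$$\sum_{\lambda(v)=j}h(v)=N_{j-1}+N_j.\tag{2.1}$$
Set $H=\sum_jN_j$. By (2.1), the heights on even levels sum to $H$, and so do those on odd levels.

Put $K=100n$, $P=20(\ell+1)K$ and $W=7P$. Define
$$g(v)=\lambda(v)K+(-1)^{\lambda(v)}u(v),\qquad g(j,d)=(2j+1)K-(-1)^jd.$$
An edge $vv'$ of type $(j,d)$ satisfies $g(v)+g(v')=g(j,d)$. Also, $|g(v)|\le P/20$, and $|g(j,d)|\le P/10$ for every edge type. Create:

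- a *large* item $(4P+g(v))\times h(v)$ for each vertex on an even level;
- a *medium* item $(2P+g(v))\times h(v)$ for each vertex on an odd level;
- a *small* item $(P-g(j,d))\times1$ for each member $(j,d)$ of $F$.

Set $k=WH$. Both $W$ and $H$ are $O(m\log m)$.

Suppose that the formula is satisfiable, and take a schedule with types $F$. In the $i$-th unit row, put the large item of the $i$-th edge against the left border, its medium item against the right border, and a small item of its type between them. The three widths sum to $W$, and each vertex occupies $h(v)$ consecutive rows. So all the items together tile $R$.

In particular, if the total area of the items differs from $WH$, then the formula is unsatisfiable. In that case we output the *No*-instance with a $2\times2$ screen, items $1\times2$ and $2\times1$, and $k=4$.

Otherwise, a layout of area $k$ uses every item and tiles $R$, and we may take its corners to be integral. No row meets two large items. Their heights sum to $H$, so every row meets exactly one. No row meets a large item and two medium ones, so every row also meets exactly one medium item. The width that remains lies in $[0.9P,1.1P]$ and is filled by exactly one small item.

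Consider a row with large item $v$, medium item $v'$ and small item $(j,d)$. Then $g(v)+g(v')=g(j,d)$. Since $|u(v)|+|u(v')|+|d|<K$, this gives
$$\lambda(v)+\lambda(v')=2j+1,\qquad u(v')-u(v)=(-1)^jd.\tag{2.2}$$
Summing over the rows and using (2.1) and (2.2), we obtain
$$\begin{aligned}\sum_{\text{rows}}(\lambda(v)-\lambda(v'))^2&=2\sum_{v\in V(G)}h(v)\lambda(v)^2-\sum_jN_j(2j+1)^2\\&=\sum_jN_j\big(2j^2+2(j+1)^2-(2j+1)^2\big)=H.\end{aligned}$$
Each of the $H$ terms on the left is an odd square, so each equals $1$. In every row the two levels are therefore $j$ and $j+1$. By (2.2), the position on level $j+1$ exceeds the one on level $j$ by $d$. Claim A shows that $vv'$ is an edge. The rows, read from bottom to top, form a schedule, and the formula is satisfiable by Claim B. $\square$

We next shrink the kernel. The theorem bounds the entire instance, including the grid.

**Theorem 2.2.** *ASLOP has a kernel of $O(k\log k)$ bits. The reduced instance has $O(k\log^2k)$ items, a screen with sides less than $3k^2$, and $k^{O(1)}$ grid points.*

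*Proof.* We apply six rules in order. The first two come from [13], and the next three adapt rules given there.

**(1)** Delete every item that has no placement.

**(2)** Return *Yes* if some item has area at least $k$. Return *No* if the total area is less than $k$.

All sides of items are now less than $k$. Call a layout *minimal* if it has area at least $k$ and no proper subset does. A minimal layout has area less than $2k$, at most $k$ items, and at most $\lceil k/(wh)\rceil$ items of shape $w\times h$. This justifies the next rule.

**(3)** Keep at most $\lceil k/(wh)\rceil$ items of each shape $w\times h$.

On each axis, the two *margins* are the distances from the extreme grid lines to the corresponding borders. If an axis has a single grid line, set its spacing to $1$.

**(4)** If a margin or a spacing is at least $k+1$, subtract from it the integer that brings it into $[k,k+1)$, and shorten the screen accordingly.

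The screen keeps integer sides. Whenever the distance along an axis between two centers, or between a center and a border, is changed, it is at least $k$ both before and after. No containment or overlap is affected.

**(5)** Return *Yes* if $W\ge k(2k+1)$ or $H\ge k(2k+1)$.

Suppose that $W\ge k(2k+1)$, and take $k$ vertical strips of width $2k+1$. After Rule 4, the middle part of width $k+1$ of each strip contains a grid line. An item centered on that line stays within the strip, and by Rule 1 some ordinate keeps it inside $R$. So any $k$ items can be placed together, and some set of at most $k$ items has area at least $k$. The other axis is symmetric. From now on $W,H<3k^2$.

The grid may still be arbitrarily fine. We treat the horizontal axis, and then the vertical axis in the same way. Put $p=p_x$, $\theta=1/(2d_x)$ and $\alpha=x_0/d_x$. An item of width $w$ may be centered at index $i$ exactly when
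$$\operatorname{lo}(w):=\max\{0,\lceil w\theta-\alpha\rceil\}\le i\le\min\{p,\lfloor(2W-w)\theta-\alpha\rfloor\}=:\operatorname{hi}(w).$$
It lies to the left of an item of width $w'$ at index $i'$ exactly when $i'-i\ge\lceil(w+w')\theta\rceil$.

Fix a partial order "left of" on at most $k$ items. Indices respecting this order exist if and only if every chain, with widths $w_1,\dots,w_r$ and $r\ge1$, satisfies
$$\operatorname{lo}(w_1)+\sum_{j<r}\lceil(w_j+w_{j+1})\theta\rceil\le\operatorname{hi}(w_r).\tag{2.3}$$
Necessity is clear. For sufficiency, give each item the largest left side of (2.3) among the chains ending at it.

Write $\theta=a+f$ and $\alpha=b+g$, with $a,b$ integers and $f,g\in[0,1)$. The *signature* of the axis is the list of signs, in $\{-,0,+\}$, of all the forms
$$c_0+c_1f+c_2g\qquad\text{and}\qquad c_0+c_1a+c_2b+c_3p$$
with integer coefficients of absolute value at most $9k^2$.

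The signs of the first kind determine $\lceil(w+w')f\rceil$, $\lceil wf-g\rceil$ and $\lfloor(2W-w)f-g\rfloor$ for all item widths and for $w=0$. Once these integers are fixed, (2.3) is a conjunction of four linear inequalities in $a,b,p$, with integer coefficients of absolute value at most $8k^2+1$. So the signature decides (2.3). It also decides the conditions $0\le f,g<1$, $\theta>0$, $\alpha\ge0$ and $0\le p\le\lfloor2W\theta-\alpha\rfloor$, which say that the parameters describe a grid inside the screen.

**(6)** Keeping $W$ fixed, replace $(a,b,p,f,g)$ by values with the same signature whose numerators and denominators are $k^{O(1)}$ in absolute value. Do the same on the vertical axis.

This rule is safe. By (2.3), a minimal layout can be moved from either grid to the other, keeping all ordinates and all "left of" relations. Pairs that were not separated horizontally remain separated vertically.

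The required values exist. The conditions on $(a,b,p)$ form a feasible integer program in three variables with coefficients $O(k^2)$. Such a program has a solution of magnitude $k^{O(1)}$, whatever the number of inequalities [20, Cor. 17.1b]. The conditions on $(f,g)$ define a point, an open segment or an open convex polygon in $[0,1]^2$. The vertices of its closure have denominators $k^{O(1)}$, and the average of one, two or three of them lies in the set. Exhaustive search finds such values in time $k^{O(1)}$.

The screen and the grid now take $O(\log k)$ bits. List the multiplicities of the shapes with $wh<k$ in a fixed order, with a field of at most $\log_2(k/(wh))+3$ bits for each. Since $\sum_{w\le y}\ln(y/w)\le y$, the fields for a given $h$ take $O(k/h)$ bits, and all fields take $O(k\log k)$ bits. The number of items is at most $\sum_{w,h<k}2k/(wh)=O(k\log^2k)$. $\square$

The exponent of $k$ in this kernel is optimal under the usual assumption, whatever encoding is chosen.

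**Theorem 2.3.** *Let $\varepsilon>0$. Unless $\mathcal{NP}\subseteq\mathrm{co}\mathcal{NP}/\mathrm{poly}$, no polynomial-time algorithm maps the instances of ASLOP to equivalent instances, of any fixed problem, with $O(k^{1-\varepsilon})$ bits. This holds even on the half-integer grid.*

*Proof.* We use the cross-composition theorem of Bodlaender, Jansen and Kratsch [4], which builds on [8]. Suppose that the instances of an $\mathcal{NP}$-hard problem are divided by a polynomial-time equivalence relation, with polynomially many classes up to each length. Suppose also that any $t$ equivalent instances of length at most $s$ can be combined in polynomial time into one instance with $k\le t^{1+o(1)}s^{O(1)}$, which is positive exactly when one of them is. The theorem then gives the stated conclusion.

An instance of 3-PARTITION consists of $3r$ integers in $[1,B]$ with sum $rB$, and asks for a partition into triples of sum $B$. It is $\mathcal{NP}$-hard in unary [12]. We call two instances equivalent if they have the same $r$ and $B$, and put all malformed inputs in one further class. Take $t$ equivalent instances.

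Following Behrend [2], let $D=3+\lceil\sqrt{\log_2t}\,\rceil$, and let $z$ be the least integer with $z^{D-2}\ge Dt$. At least $t$ vectors of $\{0,\dots,z-1\}^D$ have the same Euclidean norm. Read $t$ of them in base $3z$ as integers $\beta_1,\dots,\beta_t$. These are less than $U=(3z)^D=t^{1+o(1)}$ and are found in polynomial time. Adding three of them produces no carries, so strict convexity of the ball gives
$$\beta_i+\beta_j+\beta_l=3\beta_c\quad\Longrightarrow\quad i=j=l=c.\tag{2.4}$$

Put $E=4BU$. Take a $650E\times r$ screen with the half-integer grid, and let $k=650Er\le t^{1+o(1)}s^{O(1)}$. For the $i$-th instance, create:

- a *selector* of height $r$ and width $350E-12B\beta_i-B$;
- for each of its numbers $a$, a *bar* of height $1$ and width $100E+4B\beta_i+a$.

If the $i$-th instance is positive, its selector and its bars tile the screen, with one triple in each row.

Conversely, consider a tiling with integer corners. Bars have widths in $(100E,101E]$, so bars alone cannot fill a row. Selectors have width at least $347E$, so two do not fit. Hence exactly one selector is used, say that of instance $c$, and every row contains exactly three bars. If these represent numbers $a,a',a''$ from instances $i,j,l$, then
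$$4B(\beta_i+\beta_j+\beta_l)+a+a'+a''=12B\beta_c+B.$$
As $0<a+a'+a''\le3B$, reduction modulo $4B$ gives $a+a'+a''=B$. By (2.4), all three bars come from instance $c$. The $r$ rows therefore partition its $3r$ numbers into triples of sum $B$. $\square$

## 3. TOOLS TO SOLVE ASLOP

This section proves the upper bound on the running time.

**Theorem 3.1.** *Let $q$ be the least positive integer such that $qd_x$ and $qd_y$ are integers. ASLOP can be solved deterministically in time*
$$2^{O\left(\sqrt{k\,\log k\,\log(1+\min\{q,k\})}\right)}\,|I|^{O(1)}.$$
*In particular, the exponent is $O(\sqrt k\log k)$ for every grid, and $O(\sqrt{k\log k})$ when $q$ is bounded.*

We first apply Rules 1–5, after which $q$ is still a common denominator of the spacings. If $q>k$, we also apply Rule 6. In both cases there are $k^{O(1)}$ placements.

Let $\rho\ge2$ bound the number of distinct abscissae of right sides of placements in any half-open unit interval, and likewise for ordinates of top sides. If $q\le k$, these abscissae lie in one translate of $\frac1{2q}\mathbb Z$, as do the ordinates, and we take $\rho=2q$. Otherwise we take $\rho=k^{O(1)}$. Thus
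$$\log\rho=O(\log(1+\min\{q,k\})).\tag{3.1}$$

Subsections 3.1–3.3 present three components, and Subsection 3.4 combines them.

### 3.1. Multisets of shapes

**Lemma 3.2.** *For $A\ge2$, there are $2^{O(\sqrt{A\log A})}$ multisets of shapes with total area at most $A$.*

*Proof.* For every $\xi>0$, their number is at most
$$e^{\xi A}\prod_{h\le A}\prod_{w\ge1}(1-e^{-\xi wh})^{-1}.$$
For fixed $h$, the logarithm of the inner product is at most
$$\int_0^\infty-\ln(1-e^{-\xi hy})\,dy=\frac{\pi^2}{6\xi h}.$$
So the logarithm of the count is at most $\xi A+\pi^2(1+\ln A)/(6\xi)$. Take $\xi=\sqrt{(1+\ln A)/A}$. $\square$

### 3.2. Division into cells

Fix an integer $s\ge1$. For $\tau\in\{0,\dots,s-1\}$, the lines $x\in\tau+s\mathbb Z$ and $y\in\tau+s\mathbb Z$ divide the plane into closed $s\times s$ *cells*. A placement is *cut* if its interior meets one of these lines. Otherwise it lies in a cell.

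**Lemma 3.3.** *For every layout of area less than $2k$, some $\tau$ cuts at most $4k/s$ of its placements.*

*Proof.* An open interval of integer length $w$ contains at most $w$ integers. So a placement of shape $w\times h$ is cut for at most $w+h\le2wh$ values of $\tau$. The sum of these bounds is less than $4k$. Average over the $s$ values of $\tau$. $\square$

### 3.3. Staircases

Write $r^-=(x^-(r),y^-(r))$ and $r^+=(x^+(r),y^+(r))$ for the lower-left and upper-right corners of a placement $r$. Write $\gamma<\gamma'$ if both coordinates of $\gamma$ are strictly smaller than those of $\gamma'$.

The *staircase* of a layout $S$ is the set of coordinatewise maximal points of $\{r^+:r\in S\}$. A placement $r$ *clears* a staircase $\Gamma$ if no $\gamma\in\Gamma$ satisfies $r^-<\gamma$. If $r$ clears the staircase $\Gamma$ of $S$, then it overlaps no member of $S$. The staircase of $S\cup\{r\}$ is then the set of maximal points of $\Gamma\cup\{r^+\}$.

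The next lemma is a known property of disjoint rectangles [15, 18]. We include its short proof.

**Lemma 3.4.** *Every layout can be ordered so that each placement clears the staircase of its predecessors.*

*Proof.* By induction, it suffices to find a member $r$ such that no other member $r_1$ has $r^-<r_1^+$.

If the open horizontal projections of two members intersect, then one is *above* the other. Call a member *free* if no member is above it. Free members exist and have disjoint open projections. Let $r$ be the rightmost one.

Suppose that some $r_1\ne r$ has $r^-<r_1^+$, and choose it with $y^+(r_1)$ maximum. If the projections of $r$ and $r_1$ intersected, $r_1$ would be above $r$. Hence $x^-(r_1)\ge x^+(r)$. Any $r_2$ above $r_1$ would satisfy $x^+(r_2)>x^+(r)$ and $y^+(r_2)>y^+(r_1)$, contrary to the choice of $r_1$. So $r_1$ is free and lies to the right of $r$, a contradiction. $\square$

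**Lemma 3.5.** *The layouts contained in a given cell have at most $(e\rho/2)^{4s}$ different staircases.*

*Proof.* Let $(x,y)$ and $(x',y')$ be consecutive points of a staircase, with $x<x'$ and $y>y'$. The unit squares with these upper-right corners lie in different placements, so their interiors are disjoint. Hence $x'-x\ge1$ or $y-y'\ge1$.

The quantity $x-y$ thus grows by at least $1$ from each point to the next. It ranges over an open interval of length $2s$, so there are at most $2s$ points.

A staircase is determined by its set of abscissae and its set of ordinates. Each set is chosen among at most $\rho s$ values, so it has at most $\sum_{i\le2s}\binom{\rho s}{i}\le(e\rho/2)^{2s}$ possibilities. $\square$

### 3.4. Staircase search for ASLOP

Algorithm 1 guesses the cut placements and then fills the cells one after another. A state $(j,\Gamma,A)$ records the current cell $B_j$, the staircase $\Gamma$ built inside it, and the multiset $A$ of all shapes used so far. A state is *admissible* if $A\subseteq M$ and the area of $A$ is less than $2k$.

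**Algorithm 1: Staircase Search.**

```text
Input: a reduced instance and an integer s
1  for τ = 0, ..., s−1 do
2     let B_1, ..., B_N be the cells that contain some placement
3     for each layout Z with at most 4k/s placements and area < 2k do
4        visit once each admissible state reachable from (1, ∅, shapes(Z))
         through admissible states by the moves
           (a) (j, Γ, A) → (j, maxima(Γ ∪ {r⁺}), A + shape(r)),
               where r lies in B_j, clears Γ and overlaps no member of Z
           (b) (j, Γ, A) → (j+1, ∅, A), where j < N
5        if some visited state has area(A) ≥ k then return Yes
6  return No
```

*Proof of Theorem 3.1.* Consider any sequence of moves. A placement added by move (a) avoids $Z$. It avoids the earlier placements of its own cell because it clears their staircase, and it avoids those of other cells because cells have disjoint interiors. Admissibility enforces the multiplicities. So the algorithm answers *Yes* only if a layout of area at least $k$ exists.

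Conversely, take a minimal layout, and choose $\tau$ by Lemma 3.3. Let $Z$ be the set of cut placements, and order the placements in each cell by Lemma 3.4. This gives a sequence of moves through admissible states that ends with area at least $k$.

There are $k^{O(1+k/s)}$ choices of $Z$, and $k^{O(1)}$ cells and moves per state. By Lemmas 3.2 and 3.5, each cell contributes at most $(e\rho/2)^{4s}\,2^{O(\sqrt{k\log k})}$ reachable states. The total time is
$$s\cdot2^{O\left(\frac ks\log k+s\log\rho+\sqrt{k\log k}\right)}\,|I|^{O(1)}.$$
Choose $s=\lceil\sqrt{k\log k/\log\rho}\,\rceil$. The exponent becomes $O(\sqrt{k\log k\log\rho})$, and (3.1) completes the proof. $\square$

## 4. CONCLUSIONS AND FUTURE WORKS

ASLOP can be solved in time $2^{k^{1/2+o(1)}}|I|^{O(1)}$, and it has a kernel of $k^{1+o(1)}$ bits. The exponent $1/2$ cannot be lowered unless 3-SAT with $m$ clauses is solvable in time $2^{O(m^{1-\varepsilon})}$ for some $\varepsilon>0$. The exponent $1$ cannot be lowered unless $\mathcal{NP}\subseteq\mathrm{co}\mathcal{NP}/\mathrm{poly}$. These results are theoretical, and we have not run computational experiments.

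### 4.1. Future works

The lower-order factors remain open. We do not know whether the exponent $O(\sqrt{k\log k})$ is attainable on arbitrarily fine grids, or whether it can be reduced on the half-integer grid. It is also open whether the kernel can be brought down to $O(k)$ bits.

### 4.2. Some generalizations of the problem

Both lower bounds use the half-integer grid, so they hold for TWO-DIMENSIONAL KNAPSACK with integer sides and profit equal to area. By Theorem 3.1, that problem is solved in time $2^{O(\sqrt{k\log k})}|I|^{O(1)}$ for target area $k$.

González et al. [13] also propose allowing centers that do not form a grid. For an explicitly listed set $C$ of rational centers, Rules 1–3 remain valid. They leave at most $k^2|C|$ placements, and we may take $\rho=2k|C|$. Lemmas 3.2–3.5 do not use the grid. Algorithm 1 with $s=\lceil\sqrt k\,\rceil$ therefore solves this variant in time $(k|C|)^{O(\sqrt k)}|I|^{O(1)}$.
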